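# Optimal Exact Subsampling for Random Effect and State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling with control variates reduces the cost per step of exact Bayesian inference from $\Theta(n)$ to $O(1)$ when each of the $n$ likelihood factors can be evaluated. In random effect and state-space models the factors are intractable integrals, and existing exact methods cost at least order $n$ per effective sample. We determine what subsampling can achieve for these models. Suppose each integrand has $r$ derivatives in its $m$ latent arguments, and let $\alpha=r/m$. Under boundedness and posterior concentration assumptions, we generate $T$ independent draws from the exact parameter posterior at total expected cost $O(T+nT^{1/(1+2\alpha)})$. For every $\alpha>0$, preprocessing of cost $O(n^{1+1/(2\alpha)})$ brings the cost of each draw down to $O(1)$. We prove matching lower bounds, with no logarithmic gap. The term $nT^{1/(1+2\alpha)}$ is needed even to estimate a single posterior mean as accurately as $T$ draws would. In particular, without smoothness no method, exact or approximate, improves on order $n$ per effective sample.

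## 1. Introduction

Consider a posterior $\pi(\theta)\propto e^{-V(\theta)}L(\theta)$, where $e^{-V}$ is the prior and the likelihood of the $n$ observations is obtained by integrating out latent variables $x_t\in[0,1]^p$. We treat *random effect* and *state-space* models, for which respectively

$$
L(\theta)=\prod_{t=1}^n\int w_t(\theta,x_t)\,dx_t, \tag{RE}
$$

$$
L(\theta)=\int\prod_{t=1}^n w_t(\theta,x_{t-1},x_t)\,dx_{0:n}. \tag{SS}
$$

The weight $w_t$ contains the $t$-th observation and can be evaluated pointwise. The integrals are not available in closed form.

For tractable likelihoods, the Scalable Metropolis–Hastings (SMH) kernel of Cornish et al. (2019) preserves $\pi$ while processing $O(1)$ or fewer observations per step. Prado et al. (2024) improve its dependence on dimension. Cornish et al. point out that in their setting a Gaussian approximation eventually becomes an adequate substitute, and they single out random effect models as an important open direction. Two obstacles arise there. Neither the factors nor their Taylor control variates can be computed, and the posterior mode is itself defined through intractable integrals.

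Existing approaches are either approximate or make full passes through the data. Stochastic gradient methods for state-space models (Aicher et al., 2019) and mixed models (Baek & Berchuck, 2026) use subsamples, but do not preserve $\pi$.

Among exact methods, pseudo-marginal and particle MCMC (Andrieu & Roberts, 2009; Andrieu et al., 2010) cost $O(n^2)$ per iteration under standard tuning. Correlating the likelihood estimators reduces this to about $n^{3/2}$ (Deligiannidis et al., 2018). Gibbs samplers for suitable hierarchical models mix in $O(1)$ sweeps, each of cost $\Theta(n)$ (Ascolani & Zanella, 2024). The Bernoulli factory kernels of Stumpf-Fétizon & Gonçalves (2025) have polynomial cost and consult every factor before accepting. Lee et al. (2014) and Chan (2026) simulate latent paths perfectly for a fixed parameter. To our knowledge, no exact method for these model classes has been shown to cost $o(n)$ per effective sample. The lower bounds of Johndrow et al. (2020) concern tractable likelihoods with a fixed collection of control variates, and do not settle whether this is possible.

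We answer the question in both directions. Let each $w_t$ have $r\ge0$ derivatives in its $m$ latent arguments, and put $\alpha=r/m$. Under the assumptions of Section 3.1, the optimal worst-case expected cost of $T$ exact independent posterior draws, including all preprocessing, is

$$
\Theta\big(T+n\,T^{1/(1+2\alpha)}\big). \tag{1}
$$

Equivalently, preprocessing of order $nM$ buys a cost per draw of order $1+nM^{-2\alpha}$, and no less.

The exponent in (1) comes from randomised quadrature with control variates (Bakhvalov, 1959; Novak, 1988). The main work is to attain it with no approximation error, and with dependent observations. We develop two tools for this. The first is a perfect sampler that uses only bounded stochastic gradients and a random guess of the mode, and remains exact although the guess can be wrong. The second is an unbiased estimator of the state-space score that has $O(1)$ expected cost, is bounded almost surely, and is Lipschitz in the model weights.

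Notation and all proofs are in the Supplement.

## 2. Exact Sampling from Stochastic Gradients

We begin with a generic density proportional to $e^{-W}$ on $E=[-\sqrt n,\sqrt n]^d$, with $W$ continuously differentiable. Later this will be the posterior of $\sqrt n\,\theta$. Let $u^*\in E$ be the unknown minimiser of $W$. Write $D(u)=\|u-u^*\|$ and $\Lambda=E\cap\mathbb Z^d$.

We assume the following, for a known noise level $\lambda\ge1$ and known constants $C_0,C_H\ge1$.

- **(G1)** $C_0^{-1}D(u)^2\le W(u)-W(u^*)\le C_0D(u)^2$ on $E$.
- **(G2)** We know a point $\hat u$ with $D(\hat u)\le C_0\lambda$. For any $u\in E$ we can simulate, at expected cost at most $C_0$, a vector $G(u)$ such that
$$\mathbb E\,G(u)=\nabla W(u),\qquad \|G(u)\|\le C_0(\lambda+\|u-\hat u\|).$$
- **(G3)** For each $H\ge1$ we can sample, at expected cost at most $C_H\lambda^2$, from a law $q$ on $\Lambda$ such that $\sum_b q(b)e^{HD(b)^2}\le C_H$.

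Thus the target has width of order one, but its location is known with certainty only to within order $\lambda$. A draw from $q$ is a guess of the mode. We do not assume that $q(b)$ can be evaluated.

### 2.1 Transition Kernel

Let $\mathfrak m$ be Lebesgue measure on $\mathbb R^d$ plus counting measure on $\mathbb Z^d$, and define

$$\check\pi(du)\propto e^{-W(u)}\,\mathbb I_E(u)\,\mathfrak m(du).$$

Conditioning $\check\pi$ on $E\setminus\Lambda$ recovers the target. The lattice points act as artificial atoms in the sense of Brockwell & Kadane (2005). We use a whole lattice because we cannot certify that any single point is near the mode.

For $a\in\Lambda$, let $f_a(v)\propto e^{-\|v-a\|_1}$ be a probability density with respect to $\mathfrak m$. It can be sampled in constant time. Algorithm 1 combines this proposal with a Poisson minibatch acceptance step of the type used by Zhang & De Sa (2019) and Zhang et al. (2020).

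**Algorithm 1.** One step of the kernel $P$ from $u$.

1. Draw $a\sim q$ and $v\sim f_a$. If $v\notin E$, return $u$.
2. Set $B=4C_0^3(\lambda+\|u-\hat u\|+\|v-\hat u\|)^2$ and draw $N\sim\mathrm{Poisson}(2B)$.
3. Independently for $j\le N$, draw $s_j$ uniformly on $[0,1]$ and set $\delta_j=\langle G(u+s_j(v-u)),v-u\rangle$. Keep $\delta_j$ with probability $(2B+\delta_j)/(4B)$.
4. Set $Y=\sum_{j\text{ kept}}\log\frac{2B-\delta_j}{2B+\delta_j}$. Return $v$ with probability $1\wedge e^Yf_a(u)/f_a(v)$, and $u$ otherwise.

**Proposition 2.1.** *The kernel $P$ is $\check\pi$-reversible, and a step from $u$ has expected cost $O(\lambda^2+D(u)^2)$. For a suitable constant $H$ in (G3), there is a constant $\kappa\in(0,1]$ such that*

$$P(u,\{b\})\ge\kappa\,q(b)\qquad\text{for all }u\in E,\ b\in\Lambda. \tag{2}$$

### 2.2 Regeneration

A uniform minorisation yields perfect samples whenever the associated split chain can be simulated (Mykland et al., 1995; Murdoch & Green, 1998). Lee et al. (2014) achieve this for an intractable kernel with one known atom. In (2) neither side can be evaluated, and we do not know which atoms carry the mass. We get around this by regenerating from the law proportional to $q^2$.

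**Proposition 2.2.** *Let $P$ be any Markov kernel with invariant law $\check\pi$ that satisfies (2), for a law $q$ on a countable set and a known $\kappa\in(0,1]$. Suppose draws from $P(u,\cdot)$ and from $q$ have expected cost at most $\mathcal C(u)$, where $\mathcal C\ge1$. Then independent exact draws from $\check\pi$ can be generated, each at expected cost*

$$O\left(\frac{\int \mathcal C\,d\check\pi}{\kappa\sum_bq(b)^2}\right).$$

Together the two propositions give the following result, proved in Section B.

**Theorem 2.1.** *Under (G1)–(G3), independent exact draws from the density proportional to $e^{-W}$ on $E$ can be generated at expected cost $O(\lambda^2)$ each.*

## 3. Subsampling for Latent Variable Models

### 3.1 Assumptions

We return to (RE) and (SS), with parameter space $\Theta=[-1,1]^d$. Write $z\in[0,1]^m$ for the latent argument of $w_t$, so that $m=p$ in (RE) and $m=2p$ in (SS). Put $U=V-\log L$. For a known constant $A\ge1$ and a smoothness $r\ge0$, we assume the following.

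- **(A1)** The weights are measurable and nonnegative. The functions $V$ and $w_t(\cdot,z)$ are $C^3$ on $\Theta$, and their partial derivatives of orders $0$ to $3$ are bounded by $A$. In (RE), $\int w_t(\theta,z)\,dz\ge1/A$. In (SS), $w_t\ge1/A$.
- **(A2)** There is a $\theta^*$ at distance at least $1/A$ from the boundary of $\Theta$ such that $U(\theta)-U(\theta^*)\ge n\|\theta-\theta^*\|^2/A$ on $\Theta$.
- **(A3)** If $r>0$, then for every $\theta$ the function $w_t(\theta,\cdot)$ and its first $\theta$-derivatives have Hölder $C^r$ norm at most $A$.

In (SS), (A1) is the strong mixing condition familiar from particle filtering. Assumption (A2) expresses concentration at rate $n^{-1/2}$. It holds with probability tending to one, for large enough $A$, if $U/n$ converges in probability in $C^2(\Theta)$ to a function with a unique, interior, nondegenerate minimiser. It requires neither log-concavity nor a well-specified model, and $\theta^*$ is unknown to the algorithm.

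A *query* returns $w_t(\theta,z)$ and $\nabla_\theta w_t(\theta,z)$ at a chosen $(t,\theta,z)$. We charge unit cost for a query, an evaluation of $\nabla V$, a memory access, a uniform variate, or an elementary operation on real numbers. Constants depend only on $A,d,p,r$.

### 3.2 Control Variates

Write $L[w]$ for the expression (RE) or (SS) formed from a family of functions $w=(w_t)$ of $z$. For a second family $g=(g_t)$, define

$$S(w,g)=\frac{d}{ds}\log L[w+sg]\Big|_{s=0},$$

coordinatewise if $g$ is vector-valued. Then $\nabla\log L(\theta)=S(w(\theta),\nabla_\theta w(\theta))$.

SMH freezes $\theta$ to obtain its control variates. We freeze $\theta$ and also interpolate in the latent variables. A *table of accuracy $\varepsilon$ at $\theta$* is a pair $(\tilde w,\tilde g)$ of piecewise polynomial families on a regular grid, within $\varepsilon$ of $(w(\theta),\nabla_\theta w(\theta))$ in the supremum norm. Its score $S(\tilde w,\tilde g)$ can be computed exactly. It remains to estimate the difference from the true score.

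Call $(\tilde w,\tilde g)$ *admissible* if both families are bounded by $2A$ and $\tilde w$ satisfies the lower bound of (A1) with $1/(2A)$ in place of $1/A$. Tables of accuracy at most $1/(2A)$ are admissible, and so is the trivial pair $(1,0)$.

**Proposition 3.1.** *Assume (A1), and let $(w,g)=(w(\theta),\nabla_\theta w(\theta))$. Let $(\tilde w,\tilde g)$ be an admissible pair that can be evaluated in constant time. In (RE), suppose also that the integrals of $\tilde w_t$ and $\tilde g_t$ have been stored. Then at expected cost $O(1)$ we can simulate a vector $\Xi$ such that*

$$\mathbb E\,\Xi=S(w,g)-S(\tilde w,\tilde g),\qquad \|\Xi\|\le Cn\big(\|w-\tilde w\|_\infty+\|g-\tilde g\|_\infty\big).$$

The bound holds almost surely, as Poisson subsampling requires. For (SS) this is the main difficulty, because each likelihood increment depends on the entire past. Section C expands the increment in a geometrically convergent series of local polynomials, and estimates one randomly chosen term on a few random grids.

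### 3.3 Performance

Tables with $M$ nodes per observation have accuracy of order $M^{-\alpha}$, where $\alpha=r/m$. After rescaling by $\sqrt n$, Proposition 3.1 gives gradient noise of order $\lambda=1+\sqrt n\,M^{-\alpha}$. Section D verifies (G1)–(G3) with this $\lambda$, which gives our main upper bound.

**Theorem 3.1.** *Assume (A1)–(A3) for (RE) or (SS). For every $n\ge1$ and $M\ge1$, after deterministic preprocessing of cost $O(nM)$, one can generate independent draws with law exactly $\pi$, each at expected cost*

$$O(1+nM^{-2\alpha}).$$

*Taking $M=T^{1/(1+2\alpha)}$, the total expected cost of $T$ draws is $O(T+nT^{1/(1+2\alpha)})$.*

For $\alpha>0$, the choice $M=n^{1/(2\alpha)}$ gives constant cost per draw. In (RE), any requested random effect can then be drawn from its conditional law by rejection, using at most $A^2$ proposals on average.

### 3.4 Lower Bounds

The next result applies to every adaptive randomised algorithm. Only queries are counted, so memory and computation are free. The algorithm need not be a Markov chain and need not be exact.

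**Theorem 3.2.** *Fix $d,p,r$ and either (RE) or (SS). There are constants $A_0,n_0,T_0,c>0$ such that the following holds for $A\ge A_0$, $n\ge n_0$ and $T\ge T_0$. Suppose that, for every model satisfying (A1)–(A3), an algorithm returns $\hat\mu$ with*

$$\mathbb P\Big(|\hat\mu-\mathbb E_\pi\theta_1|\le2\sqrt{\operatorname{Var}_\pi(\theta_1)/T}\Big)\ge\tfrac12. \tag{3}$$

*Then on some such model its expected number of queries is at least $c\,nT^{1/(1+2\alpha)}$.*

By Chebyshev's inequality, (3) holds for any estimator with mean squared error at most $\operatorname{Var}_\pi(\theta_1)/T$, that is, with effective sample size $T$. It also holds for the sample mean of $T$ points whose joint law is within $1/4$ of $\pi^{\otimes T}$ in total variation.

**Corollary 3.1.** *For $A\ge A_0$, $n\ge n_0$ and all $T\ge1$, the optimal worst-case expected cost of $T$ exact independent draws is (1). For every $M\ge1$, an exact sampler with preprocessing cost at most $nM$ has worst-case expected cost $\Omega(1+nM^{-2\alpha})$ per draw.*

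So, apart from writing the output, $T$ perfect samples cost no more than one posterior mean computed to the same accuracy.

The concentration assumption cannot be dropped.

**Proposition 3.2.** *Let $d=1$ and assume only (A1) and (A3). For $A,n,T$ sufficiently large, estimating $\pi(\theta>0)$ to within $T^{-1/2}$ with probability at least $1/2$ requires $\Omega\big(n(nT)^{1/(1+2\alpha)}\big)$ expected queries in the worst case.*

For $\alpha=0$ this is $n^2T$. The quadratic cost of standard pseudo-marginal methods is therefore unavoidable for black-box models with multimodal posteriors.

## 4. Applications

Consider logistic regression with a random intercept,

$$\mathbb P(y_{tj}=1\mid\xi_t)=\operatorname{logit}^{-1}(\beta^\top s_{tj}+\sigma\xi_t),\qquad \xi_t\sim\mathrm{Normal}(0,1).$$

Suppose the covariates and cluster sizes are bounded and $\theta=(\beta,\sigma)$ ranges over a box. Write $\xi_t$ as the standard Cauchy quantile of $x_t\in(0,1)$. Then $w_t$ is the conditional likelihood multiplied by the ratio of the normal density to the Cauchy density. Each derivative of $w_t$ in $(\theta,x_t)$ is bounded by a polynomial in $\xi_t$ times $e^{-\xi_t^2/2}$. Hence (A1) and (A3) hold for every $r$.

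Whenever (A2) holds, $T$ exact draws therefore cost $O(T+nT^\epsilon)$ for every $\epsilon>0$. Alternatively, each draw costs $O(1)$ after $O(n^{1+\epsilon})$ preprocessing. This gives a random effect counterpart of the constant-cost guarantee of SMH, with independent draws in place of Markov chain steps.

Our results concern the dependence on $n$ and $T$ for fixed $A,d,p,r$, and we report no experiments. The constants grow at least exponentially with $d$, and for (SS) they depend very badly on $A$. Exactness relies on a valid value of $A$. The lower bounds are worst-case over the stated classes, so additional structure, such as a transition density shared by all time steps, may permit lower costs.

---

# Supplementary Material

## A. Guide to Notation

The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $n,M,T,\lambda$ or on the particular model. Auxiliary letters are local to each proof.

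We write $\|\cdot\|$ for the Euclidean norm. For a family of functions, $\|\cdot\|_\infty$ is the supremum over all members, arguments and coordinates. We put $\operatorname{osc}h=\sup_{x,y}|h(x)-h(y)|$. If $r=k+\gamma$ with $k$ an integer and $0<\gamma\le1$, the $C^r$ norm bounds all derivatives up to order $k$ and the $\gamma$-Hölder constants of those of order $k$.

We use Wald's inequality in the following form. If each call to a subroutine has conditional expected cost at most $K$ given the past, then the expected total cost is at most $K$ times the expected number of calls.

An *$s$-coin* is a Bernoulli($s$) variable. We use one published simulation result.

**Linear factory** (Nacu & Peres, 2005; Huber, 2016, Theorem 1). *Fix $K>1$ and $\gamma<1$. Given independent $s$-coins, with $s$ unknown but $Ks\le\gamma$, one can generate a $Ks$-coin. The expected number of flips and operations is bounded in terms of $K$ and $\gamma$ only.*

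## B. Exact Sampling from Stochastic Gradients

### B.1 Proof of Proposition 2.1

Fix $a\in\Lambda$ and $u,v\in E$. Let $\delta$ have the law $\chi$ of the variables in step 3, and put $\Delta=W(v)-W(u)$. By (G2),

$$\mathbb E\delta=\Delta,\qquad |\delta|\le B,\qquad \delta^2/B\le\|u-v\|^2/(4C_0). \tag{B.1}$$

*Reversibility.* The kept values form a Poisson process with intensity $(B+\delta/2)\chi(d\delta)$. Call its law $\mathcal P$. Exchanging $u$ and $v$ leaves $B$ unchanged and replaces $\delta$ by $-\delta$ in law. After negation, the values kept in the reverse move are therefore Poisson with intensity $(B-\delta/2)\chi(d\delta)$. Call this law $\mathcal P'$.

The likelihood ratio of the two processes is $d\mathcal P'/d\mathcal P=e^{\Delta+Y}$, and the reverse move uses $-Y$ in step 4. Hence

$$e^{-W(v)}\,\mathbb E_{\mathcal P'}\big[f_a(u)\wedge f_a(v)e^{-Y}\big]=e^{-W(u)}\,\mathbb E_{\mathcal P}\big[f_a(u)e^{Y}\wedge f_a(v)\big].$$

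This is detailed balance given $a$. Since $a$ is independent of $u$, the kernel $P$ is reversible.

*Cost.* By (G2), $B\le C(\lambda^2+D(u)^2+D(v)^2)$. By (G3), $\mathbb ED(v)^2\le C$ and drawing $a$ costs $O(\lambda^2)$. The cost bound follows.

*Minorisation.* Put $x=\delta/(2B)\in[-\frac12,\frac12]$ and $l(x)=\log\frac{1-x}{1+x}$. On this interval $|l(x)|\le3|x|$ and $|l(x)+2x|\le x^2$. The Poisson moment formulas give

$$\mathbb EY=B\,\mathbb E[(1+x)l(x)],\qquad \operatorname{Var}Y=B\,\mathbb E[(1+x)l(x)^2].$$

With (B.1), these imply

$$|\mathbb EY+\Delta|\le\frac{\mathbb E\delta^2}{B}\le\frac{\|u-v\|^2}{4C_0},\qquad \operatorname{Var}Y\le\frac{4\,\mathbb E\delta^2}{B}\le\|u-v\|^2.$$

By Chebyshev's inequality, $Y\ge\mathbb EY-2\|u-v\|$ with probability at least $1/2$. Also $f_a(u)/f_a(v)\ge e^{-\sqrt d\|u-v\|}$. So $v$ is accepted with probability at least $\frac12(1\wedge e^{R})$, where

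$$R=W(u)-W(v)-\frac{\|u-v\|^2}{4C_0}-(2+\sqrt d)\|u-v\|.$$

Using (G1) and $\|u-v\|\le D(u)+D(v)$,

$$R\ge\frac{D(u)^2}{2C_0}-CD(u)-C(1+D(v)^2)\ge-C_1(1+D(v)^2).$$

The constant $C_1$ depends only on $C_0$ and $d$. In particular it does not depend on $H$, so we may take $H=C_1+1$.

By (G3) and Markov's inequality, $q$ gives mass at least $1/2$ to a ball of constant radius about $u^*$. For $a$ in this ball, $f_a(b)\ge ce^{-\sqrt dD(b)}\ge c'e^{-D(b)^2}$. Thus $P(u,\{b\})\ge ce^{-HD(b)^2}$ for all $u$. Since $q(b)\le C_He^{-HD(b)^2}$, this proves (2). ∎

### B.2 Proof of Proposition 2.2

We mark certain transitions of the chain. Suppose it has just moved from $u$ to $b$, where possibly $b=u$. Make a fresh draw from $q$. If this draw equals $b$, mark the transition with probability

$$\vartheta=\frac{\kappa q(b)}{4P(u,\{b\})}\le\frac14.$$

*Simulating the mark.* Fresh draws from $q$ and $P(u,\cdot)$ provide $\frac{\kappa}{4}q(b)$-coins and $P(u,\{b\})$-coins. We run the two-coin race of Gonçalves et al. (2017): choose one of the two coins uniformly, flip it, and repeat until a flip succeeds. The first coin wins with probability $s=\vartheta/(1+\vartheta)\le1/5$. The expected number of rounds is at most $2/P(u,\{b\})$.

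Now

$$\vartheta=\frac{s}{1-s}=\sum_{k\ge1}2^{-k}(2s)^k.$$

To obtain a $\vartheta$-coin, draw $k$ with probability $2^{-k}$ and multiply $k$ independent $2s$-coins from the linear factory. This takes $O(1)$ races on average.

For a given $b$, the coin is needed with probability $P(u,\{b\})q(b)$. The expected cost of the races in one transition from $u$ is therefore at most

$$\sum_{b:\,q(b)>0}P(u,\{b\})\,q(b)\,\frac{C\,\mathcal C(u)}{P(u,\{b\})}=C\,\mathcal C(u).$$

*Exactness.* The probability of moving to $b$ with a mark is $\kappa q(b)^2/4$, whatever the value of $u$. Let $\beta=\frac\kappa4\sum_bq(b)^2$, and let $\nu$ be the law proportional to $q^2$. Then $P(u,\cdot)=\beta\nu+(1-\beta)R(u,\cdot)$, where $R$ is the transition kernel conditional on no mark. Iterating $\check\pi=\beta\nu+(1-\beta)\check\pi R$ gives

$$\check\pi=\sum_{k\ge0}\beta(1-\beta)^k\,\nu R^k. \tag{B.2}$$

Start the chain from $\nu$, by drawing pairs from $q$ until they agree. Output the state immediately before each marked transition. By (B.2), each output has law $\check\pi$. The state after a mark has law $\nu$ independently of the past, so the outputs are independent.

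By (B.2) again, the expected occupation measure of a tour between marks is $\check\pi/\beta$. A tour thus has expected cost $O(\beta^{-1}\int \mathcal C\,d\check\pi)$. The same bound covers the initial draw. ∎

### B.3 Proof of Theorem 2.1

By (G1), $\int(1+D^2)e^{-(W-W(u^*))}\,d\mathfrak m\le C$, while the Lebesgue integral of $e^{-(W-W(u^*))}$ over $E$ is at least $c$. Hence $\int D^2d\check\pi\le C$ and $\check\pi(E\setminus\Lambda)\ge c$.

By (G3), half of the mass of $q$ lies on $O(1)$ lattice points, so $\sum_bq(b)^2\ge c$. Propositions 2.1 and 2.2 now give independent draws from $\check\pi$ at expected cost $O(\lambda^2)$ each. Discard those that lie in $\Lambda$. ∎

## C. Bounded Score Estimators

We prove Proposition 3.1. It suffices to treat one coordinate of $g$. Put $\varepsilon=\|w-\tilde w\|_\infty+\|g-\tilde g\|_\infty$.

### C.1 Random Effect Models

Choose $t$ uniformly from $\{1,\dots,n\}$. Let $I_t=\int w_t$ and $\tilde s_t=\int\tilde g_t/\int\tilde w_t$, so that $|\tilde s_t|\le4A^2$. For a uniform point $X$, put

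$$R=(g_t-\tilde g_t)(X)-\tilde s_t\,(w_t-\tilde w_t)(X).$$

Then $|R|\le C\varepsilon$ and $\mathbb E[R\mid t]=\int g_t-\tilde s_tI_t$.

One query gives an $s$-coin with $s=I_t/A\ge A^{-2}$. Let $e_0=1/(2A^2)$. As in Lee et al. (2014),

$$\frac{e_0}{s}=\sum_{k\ge0}e_0(1-e_0)^k\Big(\frac{1-s}{1-e_0}\Big)^k,\qquad \frac{1-s}{1-e_0}\le\frac{1-2e_0}{1-e_0}<1.$$

The linear factory therefore gives, at expected cost $O(1)$, a coin $Z$ with mean $e_0/s=1/(2AI_t)$, independent of $R$ given $t$. Take $\Xi=2AnZR$. It is bounded by $Cn\varepsilon$, and its mean is $\sum_t(\int g_t/I_t-\tilde s_t)$, as required. ∎

### C.2 Complex Stability of the Filter

Let $\mu=(\mu_0,\dots,\mu_n)$ be arbitrary probability measures on $[0,1]^p$. For bounded complex functions $\phi=(\phi_1,\dots,\phi_n)$, set $Z_0=1$ and

$$Z_t(\phi,\mu)=\int\exp\Big(\sum_{s\le t}\phi_s(x_{s-1},x_s)\Big)\prod_{s=0}^t\mu_s(dx_s).$$

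Analyticity results of the following kind appear in Han & Marcus (2006) and Tadić & Doucet (2019). We need uniformity in $\mu$, and give a short proof.

**Lemma C.1.** *For every $B>0$ there is an $\eta\in(0,1)$ such that the following holds for all $n,t,\mu$. If $\|\operatorname{Re}\phi\|_\infty<B$ and $\|\operatorname{Im}\phi\|_\infty<\eta$, then $Z_t\ne0$, the ratio $Z_t/Z_{t-1}$ has positive real part, and its principal logarithm $\ell_t(\phi,\mu)$ satisfies $|\ell_t|\le B+1$.*

*Proof.* Put $\tau=e^{-2B}/20$ and $\eta=e^{-2B}\tau/12$. Fix a point $x^\circ$. Let $\mathcal H$ be the set of bounded complex functions $h$ with $h(x^\circ)=0$ and $\operatorname{osc}\operatorname{Im}h\le\tau$. For $h\in\mathcal H$, define

$$F_t(h)(x')=\log\int e^{h(x)+\phi_t(x,x')}\mu_{t-1}(dx).$$

The integrand has argument in $[-2\tau,2\tau]$. The integral therefore lies in the same sector, and its modulus is at least $\cos2\tau$ times the integral of the modulus. So $F_t(h)$ is well defined and bounded.

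We claim that $\operatorname{osc}\operatorname{Im}F_t(h)\le\tau$. Multiply the imaginary parts of $h$ and $\phi_t$ by $s\in[0,1]$. Let $F^s$ be the resulting function, and let $P^s_{x'}$ be the measure in the integral, normalised to total mass one. Then $F^0$ is real and

$$\partial_sF^s(x')=i\int\big(\operatorname{Im}h(x)+\operatorname{Im}\phi_t(x,x')\big)P^s_{x'}(dx).$$

Each $P^0_{x'}$ is a probability measure that dominates $e^{-2B}$ times the probability measure proportional to $e^{\operatorname{Re}h}\mu_{t-1}$. Thus $x'\mapsto\int\operatorname{Im}h\,dP^0_{x'}$ has oscillation at most $(1-e^{-2B})\tau$. Moreover

$$|dP^s_{x'}/dP^0_{x'}-1|\le4\tau/\cos2\tau\le5\tau.$$

It follows that

$$\operatorname{osc}\partial_sF^s\le(1-e^{-2B})\tau+10\tau^2+6\eta=\tau.$$

Integrating over $s$ proves the claim.

Consequently $h_0=0$ and $h_t=F_t(h_{t-1})-F_t(h_{t-1})(x^\circ)$ all belong to $\mathcal H$. By induction, integrating out $x_{0:t-1}$ in $Z_t$ leaves a nonzero multiple of $e^{h_t(x_t)}$. So $Z_t\neq0$ and

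$$\frac{Z_t}{Z_{t-1}}=\frac{\iint e^{h_{t-1}(x)+\phi_t(x,x')}\mu_{t-1}(dx)\mu_t(dx')}{\int e^{h_{t-1}}\,d\mu_{t-1}}.$$

This ratio has argument in $[-3\tau,3\tau]$ and modulus in $[e^{-B}/2,2e^B]$. ∎

Since $Z_t$ is entire in $\phi$, the function $\ell_t$ is analytic on this domain.

### C.3 A Random Factorisation of the Log-Likelihood

Let $B_0=\log(2A)$, and take $\eta$ from Lemma C.1 with $B=2B_0+4$. Define

$$\Omega=\{\phi:\ \|\operatorname{Re}\phi\|_\infty<B_0+1,\ \|\operatorname{Im}\phi\|_\infty<\eta/4\}.$$

**Lemma C.2.** *There is a random function $\Psi$ of $\phi$, each realisation of which is a polynomial in finitely many point values of $\phi$, such that for all $\phi\in\Omega$*

$$|\Psi(\phi)|\le Cn,\qquad \mathbb E\,\Psi(\phi)=\sum_{t=1}^n\ell_t(\phi,\mathrm{Leb}).$$

*The value of $\Psi$, and any first directional derivative, can be computed at expected cost $O(1)$.*

*Proof.* We combine Barvinok's (2016) interpolation method, jackknife extrapolation (Schucany et al., 1971), and random selection of a series term (Rhee & Glynn, 2015).

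*Step 1: a geometric series.* Let $a=\eta/(4(B_0+1))$ and $\omega(\zeta)=-a\log(1-\zeta)$. Put $\zeta_j=1-e^{-j/a}$, so that $\omega(\zeta_j)=j$. On $|\zeta|\le\zeta_2$ we have $|\omega|\le2$ and $|\operatorname{Im}\omega|\le2a$. Hence, for $\phi\in\Omega$, the family $\omega(\zeta)\phi$ lies in the domain of Lemma C.1.

Let $c_{t,k}(\phi,\mu)$ be $\zeta_1^k$ times the coefficient of $\zeta^k$ in $\ell_t(\omega(\zeta)\phi,\mu)$. With $\rho=\zeta_1/\zeta_2<1$, Cauchy's estimate gives

$$\ell_t(\phi,\mu)=\sum_{k\ge1}c_{t,k}(\phi,\mu),\qquad |c_{t,k}(\phi,\mu)|\le C\rho^k. \tag{C.1}$$

This holds for every $\mu$, including empirical measures.

*Step 2: locality.* Let $X_s\sim\mu_s$ be independent, and put $\Phi_s=\phi_s(X_{s-1},X_s)$. The coefficient of $z^j$ in $\ell_t(z\phi,\mu)$ is

$$\frac1{j!}\sum_{\max(s_1,\dots,s_j)=t}\operatorname{cum}(\Phi_{s_1},\dots,\Phi_{s_j}),$$

where $\operatorname{cum}$ denotes the joint cumulant. If the indices omit an integer between their minimum and maximum, the variables split into two independent groups and the cumulant vanishes.

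Because $\omega(0)=0$, the term $c_{t,k}$ is a linear combination of these coefficients with $j\le k$. It therefore involves only those $\phi_s$ with $t-k<s\le t$. Expanding cumulants into moments shows further that $c_{t,k}$ is a linear combination of integrals, each against a product of at most $2k$ copies of the measures $\mu_s$.

*Step 3: removing the bias of a random grid.* Let $\mu^N_s$ be the empirical measure of $N$ uniform points, drawn independently for each $s$. An integral from Step 2 becomes an average over indices in $\{1,\dots,N\}$, and the expectation of each summand depends only on which indices coincide.

For $j$ indices attached to the same $s$, the proportion of choices forming a given partition into $l$ blocks is

$$N^{l-j}\prod_{i=1}^{l-1}(1-i/N).$$

This formula holds for every $N\ge1$. It is a polynomial in $1/N$ of degree less than $j$, and its constant term is $1$ if $l=j$ and $0$ otherwise. Hence $\mathbb E\,c_{t,k}(\phi,\mu^N)$ is a polynomial in $1/N$ of degree at most $2k$, with constant term $c_{t,k}(\phi,\mathrm{Leb})$.

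Fix $\gamma>1$ with $\gamma^4\sqrt\rho<1$. Let $N_0=1$ and $N_{j+1}=\lceil\gamma N_j\rceil$, so that $N_j\le C\gamma^j$. Lagrange interpolation at the points $1/N_j$ gives

$$c_{t,k}(\phi,\mathrm{Leb})=\sum_{j=0}^{2k}b_{k,j}\,\mathbb E\,c_{t,k}(\phi,\mu^{N_j}),\qquad b_{k,j}=\prod_{\substack{0\le i\le2k\\ i\ne j}}\frac{N_j}{N_j-N_i}. \tag{C.2}$$

The $i$-th factor has modulus at most $(1-\gamma^{-|i-j|})^{-1}$. So $|b_{k,j}|\le\prod_{l\ge1}(1-\gamma^{-l})^{-2}\le C$.

*Step 4: the estimator.* Choose $t$ uniformly, and choose $k\ge1$ with probability $p_k=(1-\sqrt\rho)\rho^{(k-1)/2}$. Draw the grids at times $\max(0,t-k),\dots,t$ and set

$$\Psi(\phi)=\frac n{p_k}\sum_{j=0}^{2k}b_{k,j}\,c_{t,k}(\phi,\mu^{N_j}).$$

By (C.1), $|\Psi|\le Cnk\rho^{k/2}\le C'n$ on $\Omega$. Its mean is as claimed by (C.1) and (C.2).

To compute $c_{t,k}(\phi,\mu^N)$, set $\phi_s=0$ for $s\le t-k$, as Step 2 permits. Then run the forward recursion on the $N$-point grids, using power series modulo $\zeta^{k+1}$. This takes $O(k^3N^2)$ operations, and carrying one directional derivative changes only the constant. The expected cost of $\Psi$ is at most $C\sum_kp_kk^4\gamma^{4k}<\infty$. ∎

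### C.4 State-Space Models

Let $\Gamma(\phi,\psi)=\partial_s\Psi(\phi+s\psi)|_{s=0}$. The set $\Omega$ contains a complex neighbourhood of fixed radius of the real ball $\{\|\phi\|_\infty\le B_0\}$. For $\phi,\tilde\phi$ in this ball, Cauchy's estimates for first and second derivatives give

$$|\Gamma(\phi,\psi)-\Gamma(\tilde\phi,\tilde\psi)|\le Cn\big(\|\psi-\tilde\psi\|_\infty+\|\psi\|_\infty\|\phi-\tilde\phi\|_\infty\big).$$

Cauchy's formula and Fubini's theorem give $\mathbb E\,\Gamma(\log w,g/w)=S(w,g)$, and likewise for $(\tilde w,\tilde g)$. Using the same realisation of $\Psi$ in both terms, take

$$\Xi=\Gamma(\log w,g/w)-\Gamma(\log\tilde w,\tilde g/\tilde w).$$

The map $(w,g)\mapsto(\log w,g/w)$ is bounded and Lipschitz on admissible pairs, so $|\Xi|\le Cn\varepsilon$. This completes the proof of Proposition 3.1. ∎

## D. Performance

We prove Theorem 3.1 by checking (G1)–(G3) for $W(u)=U(u/\sqrt n)$ and $\lambda=1+\sqrt n\,M^{-\alpha}$.

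### D.1 Regularity

All derivatives of $U$ of orders one to three are bounded by $Cn$. For (RE) this is immediate from (A1).

For (SS), replace $\log w_t(\theta+h,\cdot)$ by its cubic Taylor polynomial in $h$. Differentiating under the integral shows that this leaves the first three derivatives of $\log L$ at $h=0$ unchanged. By Lemma C.1, the resulting log-likelihood is analytic and bounded by $Cn$ for complex $h$ in a ball of fixed radius. Cauchy's estimates give the claim.

By (A2), $\nabla U(\theta^*)=0$ and $\nabla^2U(\theta^*)\succeq(2n/A)I_d$. The bound on second derivatives then gives (G1) and $\|\nabla U(\theta)\|\le Cn\|\theta-\theta^*\|$. The bound on third derivatives gives a constant $\varrho>0$ such that

$$\langle\nabla U(\theta),\theta-\theta^*\rangle\ge n\|\theta-\theta^*\|^2/A\qquad\text{whenever }\|\theta-\theta^*\|_\infty\le2\varrho. \tag{D.1}$$

Call a box in $\Theta$ *good* if it contains $\theta^*$ and the inequality in (D.1) holds throughout it.

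To find a good box, fix a net of $\Theta$ of constant size on which $\min U\le U(\theta^*)+n\varrho^2/(3A)$. Suppose that at every net point we approximate

$$\frac{U(\theta)-U(0)}n=\frac1n\int_0^1\langle\nabla U(s\theta),\theta\rangle\,ds \tag{D.2}$$

to within $\varrho^2/(3A)$. By (A2), the net point $\theta_0$ with the smallest approximate value satisfies $\|\theta_0-\theta^*\|\le\varrho$. Hence $\mathcal B_0=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le\varrho\}$ is good.

### D.2 Preprocessing

*The case $r>0$.* Divide $[0,1]^m$ into $J^m$ cubes, and on each use tensor-product interpolation of degree $\lceil r\rceil-1$. By (A3) the error is at most $CJ^{-r}$. A table of accuracy $\varepsilon\le1/(2A)$ can thus be built at cost $O(n\varepsilon^{-1/\alpha})$ and evaluated in constant time.

Its score is computable at the same cost. In (RE) we integrate polynomials. In (SS) the forward function and its directional derivative are piecewise polynomials of fixed degree on $J^p$ cubes, and each time step costs $O(J^{2p})$. By Proposition 3.1, this score determines $\nabla U(\theta)/n$ with a deterministic error of at most $C\varepsilon$.

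A constant number of tables of constant accuracy therefore suffices to approximate (D.2) by Riemann sums. We obtain a good box $\mathcal B_0$ with certainty, at cost $O(n)$.

For a small constant step size, a projected gradient step for $U/n$ on $\mathcal B_0$ contracts the distance to $\theta^*$ by a constant factor $\chi<1$. This follows from (D.1) and the gradient bound above. Fix $\chi_1\in(\chi,1)$, and at step $j$ use the gradient from a table of accuracy $\chi_1^j/(2A)$. The distances $d_j$ to $\theta^*$ satisfy $d_{j+1}\le\chi d_j+C\chi_1^j$, and so $d_j\le C\chi_1^j$.

Stop at the first $j$ with $\chi_1^j\le M^{-\alpha}$. The costs form a geometric series with sum $O(nM)$. We now have a point $\hat\theta$ with

$$\|\hat\theta-\theta^*\|\le CM^{-\alpha},$$

and a table $(\tilde w,\tilde g)$ at $\hat\theta$ of accuracy $M^{-\alpha}/(2A)$. Intersecting $\mathcal B_0$ with a cube about $\hat\theta$ gives a good box $\mathcal B$ whose points are all within $CM^{-\alpha}$ of $\hat\theta$.

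*The case $r=0$.* Here $M^{-\alpha}=1$. Take $\hat\theta=0$ and $(\tilde w,\tilde g)=(1,0)$, with no preprocessing.

*Verification of (G2).* In both cases $(w(\theta),\nabla_\theta w(\theta))$ is within $C(M^{-\alpha}+\|\theta-\hat\theta\|)$ of $(\tilde w,\tilde g)$. With $\Xi$ from Proposition 3.1, define

$$\hat G(\theta)=\nabla V(\theta)-S(\tilde w,\tilde g)-\Xi.$$

This equals $\nabla U(\theta)+\mathbb E\,\Xi-\Xi$. It is therefore unbiased for $\nabla U(\theta)$, and

$$\|\hat G(\theta)\|\le Cn(M^{-\alpha}+\|\theta-\hat\theta\|).$$

So (G2) holds with $\hat u=\sqrt n\,\hat\theta$ and $G(u)=\hat G(u/\sqrt n)/\sqrt n$.

### D.3 Guessing the Mode

We use stochastic gradient descent, with an exponential moment recursion in the spirit of Harvey et al. (2019). Suppose first that $r>0$. On $\sqrt n\,\mathcal B$ we have

$$\|G\|\le\bar G:=C\lambda,\qquad \langle\nabla W(v),v-u^*\rangle\ge D(v)^2/A.$$

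In particular $D\le A\bar G$ there. Starting from any $v_2\in\sqrt n\,\mathcal B$, let $v_{k+1}$ be the projection onto this box of $v_k-\gamma_kG(v_k)$, where $\gamma_k=2A/(k+1)$. Writing $z_k=D(v_k)^2$, we have

$$z_{k+1}\le z_k-2\gamma_k\langle G(v_k),v_k-u^*\rangle+\gamma_k^2\bar G^2.$$

For $s>0$, Hoeffding's lemma gives

$$\mathbb E[e^{sz_{k+1}}\mid v_k]\le\exp\Big(s\gamma_k^2\bar G^2+sz_k\big(1-2\gamma_k/A+2s\gamma_k^2\bar G^2\big)\Big).$$

Put $s_k=k/(8A^2\bar G^2)$ and take $s=s_{k+1}$. The exponent becomes

$$\frac1{2(k+1)}+\Big(1-\frac2k\Big)s_kz_k.$$

By Jensen's inequality, $m_k=\log\mathbb Ee^{s_kz_k}$ satisfies $m_{k+1}\le\frac1{2k}+(1-\frac2k)m_k$. Since $m_2\le1/4$, induction gives $m_k\le1/4$ for all $k\ge2$.

Stop as soon as $s_k\ge2H$, which takes $O(\lambda^2)$ steps. Round each coordinate of $v_k$ towards zero to obtain $b\in\Lambda$. Then $D(b)^2\le2z_k+2d$, so

$$\mathbb Ee^{HD(b)^2}\le e^{1/4+2Hd}.$$

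This is (G3).

If $r=0$, each guess begins by constructing a fresh box. Estimate (D.2) by averaging independent copies of $\langle\hat G(s\theta),\theta\rangle/n$ with $s$ uniform. These variables are bounded by a constant. By Hoeffding's inequality, $O(n)=O(\lambda^2)$ copies make $\mathcal B_0$ good except with probability $e^{-4dHn}$.

Now run the descent on $\sqrt n\,\mathcal B_0$. The bound $\|G\|\le C\lambda$ holds on all of $E$ in this case, so the argument above applies whenever the box is good. Since $D(b)^2\le4dn$ always, bad boxes add at most $1$ to $\mathbb Ee^{HD(b)^2}$. So (G3) holds again.

Theorem 2.1 now proves Theorem 3.1. ∎

## E. Lower Bounds

We hide random signs in disjoint bumps, following Bakhvalov (1959). The posterior depends nonlinearly on the signs, which we handle with the antichain argument of Erdős (1945).

**Lemma E.1.** *Let $F:\{\pm1\}^N\to\mathbb R$ increase by at least $\Delta>0$ whenever one coordinate changes from $-1$ to $+1$. Let $\sigma$ be uniform. If an algorithm reads $Q$ coordinates of $\sigma$ on average and returns $\hat F$, then*

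$$\mathbb P(|\hat F-F(\sigma)|\le\tau)\le\frac{2Q}N+\Big(1+\frac{2\tau}\Delta\Big)\sqrt{\frac2N}.$$

*Proof.* More than $N/2$ coordinates are read with probability at most $2Q/N$. Otherwise, condition on the algorithm's randomness and on the values it read. Then $\hat F$ is fixed and the remaining $N'\ge N/2$ signs are uniform.

The completions for which $F$ lies in a given half-open interval of length $\Delta$ form an antichain. By Sperner's theorem, they have probability at most $2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}\le1/\sqrt{N'}$. At most $1+2\tau/\Delta$ such intervals are needed to cover $[\hat F-\tau,\hat F+\tau]$. ∎

### E.1 Proof of Theorem 3.2

*The family.* Fix a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^m$. Let $J\ge1$ be an integer and put $M=J^m$. For odd $t$ let $h_t=0$. For even $t$ let

$$h_t(z)=aJ^{-r}\sum_{j\in\{0,\dots,J-1\}^m}\sigma_{t,j}\,\varphi(Jz-j),\qquad\sigma_{t,j}\in\{\pm1\}.$$

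Choose the constant $a>0$ so that $|h_t|\le1/100$ and, if $r>0$, $\|h_t\|_{C^r}\le1$. There are $N=M\lfloor n/2\rfloor$ signs. For even $t$,

$$\bar h_t:=\int h_t=\delta\sum_j\sigma_{t,j},\qquad \delta=aM^{-1-\alpha}\textstyle\int\varphi.$$

Take a flat prior, responses $y_t\in\{\pm1\}^d$, and

$$w_t(\theta,z)=\frac{1+y_{t,1}(\theta_1/4+h_t(z))}2\,\prod_{i=2}^d\frac{1+y_{t,i}\theta_i/4}2.$$

This is a normalised conditional law for $y_t$. Each query reveals at most one sign.

In (SS), the pairs $(x_{t-1},x_t)$ with $t$ even are disjoint. So in both model classes the likelihood is the product of the $w_t$ with $h_t$ replaced by $\bar h_t$, and the posterior is a product over the coordinates of $\theta$.

Fix any data with $|\sum_ty_{t,i}|\le n/20$ for each $i$. The potential of each coordinate then has second derivative in $[n/26,n/8]$, and its first derivative at zero has modulus at most $n/60$. Its minimiser therefore lies in $[-\frac12,\frac12]$. Thus (A1)–(A3) hold for all $\sigma$ and $J$, with a fixed $A_0$. The same bounds give

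$$c/n\le\operatorname{Var}_\pi\theta_1\le C/n.$$

These estimates hold for arbitrary values $\bar h_t\in[-\frac1{100},\frac1{100}]$.

*Sensitivity.* Differentiating the posterior mean gives

$$\frac{\partial\,\mathbb E_\pi\theta_1}{\partial\bar h_t}=\operatorname{Cov}_\pi\Big(\theta_1,\ \frac{y_{t,1}}{1+y_{t,1}(\theta_1/4+\bar h_t)}\Big).$$

The second function has $\theta_1$-derivative at most $-1/7$. The covariance is therefore at most $-\operatorname{Var}_\pi(\theta_1)/7$. So $F(\sigma)=-\mathbb E_\pi\theta_1$ satisfies the hypothesis of Lemma E.1 with $\Delta=c\delta/n$.

*Conclusion.* Apply the lemma with $\tau=C/\sqrt{nT}$. If (3) holds for every $\sigma$, then

$$\frac12\le\frac{2Q}N+\sqrt{\frac2N}+\frac{CM^{\alpha+1/2}}{\sqrt T}.$$

Take $J=\lfloor(c_1T)^{1/(m+2r)}\rfloor$ for a small constant $c_1$, and let $T\ge T_0=1/c_1$. For $n\ge n_0$, the last two terms sum to at most $1/4$. Hence

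$$Q\ge N/8\ge c\,nT^{1/(1+2\alpha)}.$$

Since $Q$ is an average over $\sigma$, some member of the family requires at least this many queries in expectation. ∎

### E.2 Proof of Corollary 3.1

The upper bound is Theorem 3.1. Writing the output costs $\Omega(T)$, and Theorem 3.2 gives the other term when $T\ge T_0$. When $T<T_0$, apply Theorem 3.2 to $\lceil T_0\rceil$ independent runs of the sampler.

Now suppose a sampler has preprocessing cost at most $nM$ and expected cost at most $K$ per draw. Choose $T\ge T_0$ of order $M^{1+2\alpha}$, large enough that the bound in Theorem 3.2 is at least $2nM$. Then $nM+TK\ge2nM$, so $K\ge cnM^{-2\alpha}$. Trivially $K\ge1$. ∎

### E.3 Proof of Proposition 3.2

Keep $h_t$, $N$ and $\delta$ from Section E.1. Take a flat prior and

$$w_t(\theta,z)=\tfrac12e^{-(\theta^2-1/4)^2}\big(1+\theta h_t(z)\big).$$

These weights satisfy (A1) and (A3). Let $F(\sigma)=\log\big(\pi(\theta>0)/\pi(\theta<0)\big)$. Then

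$$\frac{\partial F}{\partial\bar h_t}=\mathbb E_\pi\Big[\frac{|\theta|}{1+\theta\bar h_t}\,\Big|\,\theta>0\Big]+\mathbb E_\pi\Big[\frac{|\theta|}{1+\theta\bar h_t}\,\Big|\,\theta<0\Big].$$

Because $|\bar h_t|\le1/100$, the density at every point with $0.45\le|\theta|\le0.55$ exceeds the density at every point with $|\theta|\le1/4$. Each half of the posterior thus gives $\{|\theta|>1/4\}$ conditional probability at least $2/7$. So changing one sign from $-1$ to $+1$ increases $F$ by between $c\delta$ and $C\delta$.

By symmetry $F(-\sigma)=-F(\sigma)$, so $F$ has mean zero. The Efron–Stein inequality then gives $\mathbb EF^2\le CN\delta^2$.

Take $J=\lfloor(nT/K)^{1/(m+2r)}\rfloor$ for a large constant $K$. Then $N\delta^2$ is within constant factors of $K/T$. For $T$ large relative to $K$, we have $\mathbb P(|F|>1)\le1/8$.

On the event $|F|\le1$, an estimate of $\pi(\theta>0)$ within $T^{-1/2}$ yields an estimate of $F$ within $CT^{-1/2}$. Lemma E.1 now gives

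$$\frac12\le\frac18+\frac{2Q}N+\sqrt{\frac2N}+\frac C{\sqrt K}.$$

For $K$ and $n$ large, this forces $Q\ge N/8\ge c\,n(nT)^{1/(1+2\alpha)}$. ∎
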